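# A Nearly Bayes-Exact Finite-Dimensional Filter for Bias-Free Inertial Navigation with Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman-type filters for an Inertial Navigation System (INS) are statistically justified only near the true state, while nonlinear observers converge from almost anywhere but carry no claim of statistical optimality. This paper constructs a filter, built around a $12\times12$ Riccati equation, that stays close to the exact Bayesian posterior under arbitrary attitude uncertainty. The model has no sensor biases and has isotropic Gaussian noise, with gyroscope intensity $\sigma\le1$. Suppose that the specific force is bounded, satellite (GNSS) position arrives periodically, and the filter starts from a matched prior, which may be uniform in attitude. Then the expected Kullback–Leibler divergence from the posterior to the filter at time $t$ is at most $C\sigma^2t$. No excitation is needed, and $C$ does not depend on the rate or accuracy of any vector attitude sensors. If GNSS velocity is also measured and the motion is persistently exciting, then the long-run average of the expected total variation distance is $O(\sigma^{1/4})$, from every admissible initial value of the Riccati matrix. Both results follow from one modular inequality. It also admits landmarks, body-frame velocity, lever arms and, at an explicit extra cost, a barometer.

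## 1 Introduction

An INS combines an Inertial Measurement Unit (IMU) with aiding sensors to estimate attitude, velocity and position. Everything the data say about these states is contained in their Bayesian posterior. When the gyroscope is noisy, this posterior is governed by a partial differential equation on the nine-dimensional group $\mathbf{SE}_2(3)$. It can be far from Gaussian, since a vehicle without a compass may know its tilt accurately and its heading not at all.

The invariant extended Kalman filter (IEKF) of Barrau and Bonnabel [2] exploits the geometry of the problem and is locally stable. Van Goor, Hamel and Mahony [1] obtained almost-global convergence from a *synchronous* observer, whose error is stationary in the absence of corrections; see also [3, 4]. Their design is modular, because every sensor decreases the same Lyapunov function. Its analysis assumes noise-free data and persistent excitation, and they leave open both the use of time-varying matrix gains for attitude and the inclusion of a barometer. Global observers also arise from linear embeddings [5], and a global observer can supply the linearisation point of a Kalman filter [6].

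A second line of work represents large uncertainty by densities on the group. Bingham and matrix Fisher attitude filters were developed in [7, 8], and Wang and Lee [9] coupled the latter to Gaussian variables. Closest to our setting, Wang, Gui and Zhong [10] study conjugate distributions on $\mathbf{SE}_n(3)$. Conjugacy makes measurement updates exact, but gyroscope noise moves the posterior out of the family. We know of no earlier bound on the accumulated error for an INS with unrestricted attitude uncertainty.

**Table 1.** Guarantees of several classes of estimator.

| Class | Initial attitude error | Guarantee |
|---|---|---|
| IEKF [2] | small | stability under observability |
| Synchronous observer [1] | almost any | noise-free convergence under excitation |
| Linear embedding [5] | any | noise-free convergence under observability |
| This paper | any | distance to the exact posterior, with or without excitation |

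In this paper the common Lyapunov function is the divergence from the exact posterior. For a bias-free model with isotropic Gaussian noise, the contributions are:

1. A finite-dimensional filter for which no vector measurement increases the expected divergence, and for which propagation increases it at an explicit rate proportional to $\sigma^2$. A barometer adds an explicit term that involves the tilt and position errors but not the heading error (Theorem 5.4).
2. The bound $C\sigma^2t$ on the growth of the divergence, under bounded specific force and periodic GNSS position, with no excitation (Theorem 6.1, item 1). The number $\sigma^2t$ is the variance of the gyroscope's angle random walk. For $\sigma=10^{-4}\,\mathrm{rad}/\sqrt{\mathrm s}$ it reaches one after about three years.
3. A long-run bound, independent of the initial Riccati matrix, when GNSS velocity is also measured. For small $\sigma$, if any causal estimator determines the attitude accurately, then the filter is close on average to the whole posterior (Theorem 6.1, items 2 and 3).

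Several ingredients are borrowed. The coordinates are the trident quaternions of Ouyang and Wu [11]. Linear quaternion residuals appear in [12], and a planar analogue of our densities in [13]. Relative entropy was used to analyse approximate filters in [14, 15]. The new steps are a virtual fourth spatial axis, which makes accelerometer noise preserve the family, and the cancellation in Lemma 5.3, which controls the coupling of gyroscope noise with velocity and position.

Sections 2 and 3 fix notation and state the problem. Section 4 gives the quaternion form of the system. The filter is designed in Section 5 and analysed in Section 6. Section 7 concludes, and four technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Matrices and Quaternions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|X|_S^2=\operatorname{tr}(X^\top SX)$. The matrix $x^\times$ represents the cross product with $x$.

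The quaternions $\mathbb H\cong\mathbb R^4$ have basis $\mathbf e_0=1,\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbb R^3$ is their imaginary part. A unit quaternion $q\in\mathrm S^3$ defines the rotation $Rx=qxq^*$, and $q\mathbf e_0,\dots,q\mathbf e_3$ is an orthonormal basis. For a pair $V=(v\;\;p)$, the $8\times4$ matrix $L_V$ is defined by $L_Vq=(vq,pq)$.

### 2.2 Densities

For probability densities, $\mathrm{KL}(\pi\|\rho)=\int\pi\log(\pi/\rho)$ and $\mathrm{TV}(\pi,\rho)=\frac12\int|\pi-\rho|$. Neither increases under marginalisation. We use the standard inequalities $\mathrm{TV}^2\le\frac12\mathrm{KL}$ and $\mathrm{TV}^2\le1-(\int\sqrt{\pi\rho})^2$.

Integration against $\pi$ is written $\mathbb E_\pi$, while $\mathbb E$ also averages over the data. A *Bingham density* on $\mathrm S^3$ is proportional to $\exp(-\frac12|q|_N^2)$. Adding a multiple of $I_4$ to $N$ does not change it, so we always take $N\succeq0$ singular.

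## 3 Problem Description

The attitude $R$, velocity $v$ and position $p$ satisfy the Stratonovich equations
$$
dR=R\circ(\Omega\,dt+\sigma\,dB)^\times,\qquad dv=(Ra+g)\,dt+\sigma_a\,dW,\qquad dp=v\,dt. \tag{1}
$$
The IMU signals $\Omega,a$ are treated as known, deterministic and piecewise continuous. The vector $g$ is gravity, $B$ and $W$ are independent standard Brownian motions, and $\sigma,\sigma_a>0$. The initial state is independent of all noise and has a positive Schwartz density. Put $V=(v\;\;p)\in\mathbb R^{3\times2}$.

Readings arrive at deterministic times $0<t_1\le t_2\le\cdots$, with finitely many in each bounded interval. Simultaneous readings are processed one at a time. Each has one of the forms
$$
y=Rd+Vc+rn,\qquad y=R^\top(d-Vc)+rn,\qquad y=\mathbf e_3^\top p+rn. \tag{2a,b,c}
$$
Here $n$ is independent standard Gaussian noise. The known quantities $d\in\mathbb R^3$, $c\in\mathbb R^2$ and $r>0$ may vary between readings.

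Form (2a) covers GNSS position and velocity, lever arms and antenna baselines. Form (2b) covers magnetometers, known landmarks and body-frame velocity. Form (2c) is a barometer, for which we set $c=(0,1)^\top$. A reading with $c=0$ is an *attitude reading*.

The problem is to approximate the law of $(R,V)$ at time $t$, given the readings up to $t$, by a recursion of fixed dimension.

## 4 Quaternion Interpretation

### 4.1 A Virtual Axis

Give the velocity and position real parts $V_0=(v_0\;\;p_0)$, with $dv_0=\sigma_a\,dW_0$ and $dp_0=v_0\,dt$ for an independent Brownian motion $W_0$. Let $J=\begin{pmatrix}0&0\\1&0\end{pmatrix}$ and $Q_a=\operatorname{diag}(\sigma_a^2,0)$. Choose $P(0)\succ0$ and define, between readings and at readings respectively,
$$
\dot P=JP+PJ^\top+Q_a,\qquad P^+=P-\nu kk^\top,\quad \nu=r^2+c^\top Pc,\quad k=Pc/\nu. \tag{3}
$$
This is the Kalman covariance of a single axis when the attitude is known.

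Define the extended state
$$
s=(q,u)\in\mathcal M:=\mathrm S^3\times\mathbb R^8,\qquad u=(u_1,u_2)=\big((v_0+v)q,\ (p_0+p)q\big),
$$
and write $\Pi s=q$. For fixed $q$ the map $(V_0,V)\mapsto u$ is an isometry, so it preserves volume.

Let $\pi_t$ be the density of $s$ when $(R,V)$ has its exact posterior law, the sign of $q$ is uniform, and $V_0\sim\mathcal N(0,P(t))$ independently. The physical posterior is a marginal of $\pi_t$. Every bound on KL or TV below therefore passes to the physical states.

**Lemma 4.1.** *Between readings, $\pi_t$ evolves as the law of the diffusion with generator*
$$
\mathcal G=(As)\cdot\nabla+\frac{\sigma^2}{8}\sum_{i=1}^3D_i^2+\frac{\sigma_a^2}{2}\Delta_{u_1},\qquad As=\tfrac12s\Omega+(0,\ qa+gq,\ u_1),
$$
*where $D_i$ is the vector field $s\mapsto s\mathbf e_i$, and right multiplication acts on all three components. The fields $As$ and $D_i$ are tangent to $\mathcal M$ and divergence-free.*

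*Proof.* Apply the product rule with $dq=\frac12q\circ(\Omega\,dt+\sigma\,dB)$ and $(Ra)q=qa$. The accelerometer noise in $u_1$ is $\sigma_a(dW_0+dW)q$, which is isotropic in $\mathbb R^4$. Each field rotates $\mathrm S^3$ and has a trace-free derivative in $u$. ∎

### 4.2 A Family of Densities

A symmetric $12\times12$ matrix $M$ is *admissible* if
$$
|s|_M^2=|q|_N^2+|u-Kq|_S^2,\qquad N\succeq0\text{ singular},\quad S\succ0,\quad K\in\mathbb R^{8\times4}.
$$
It defines the density $\rho\propto e^\ell$ on $\mathcal M$, where $\ell=-\frac12|s|_M^2$. Under $\rho$, the quaternion $q$ is Bingham, and $z:=u-Kq\sim\mathcal N(0,S^{-1})$ is independent of $q$. A point estimate is given by a unit vector $\hat q\in\ker N$ and the imaginary part of $(K\hat q)\hat q^*$.

Suppose the initial attitude is Bingham, with $N=0$ giving the uniform law. Suppose also that $V(0)$ is independent of it and Gaussian, with independent rows of covariance $P(0)$. Then $K=L_{\mathbb EV(0)}$ and $S=P(0)^{-1}\otimes I_4$ give $\rho_0=\pi_0$. We call this a *matched prior*.

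## 5 Filter Design

### 5.1 Filter Architecture

The filter uses a *reference* $\bar V=(\bar v\;\;\bar p)$. This is any piecewise continuous causal estimate of $V$ for which
$$
\Sigma(t):=\mathbb E\,(V-\bar V)^\top(V-\bar V)
$$
is locally bounded. No reference attitude is required. Define $Zq=(q,L_{\bar V}q)$ and $\tilde u=u-L_{\bar V}q$. Between readings, the filter is
$$
\begin{gathered}
\dot M=-F^\top M-MF-MQM,\\
F=A+\sigma^2\big(Z\Pi-\tfrac12I_{12}\big),\qquad Q=\frac{\sigma^2}{4}ZZ^\top+\operatorname{diag}(0,\ Q_a\otimes I_4).
\end{gathered}\tag{4}
$$
Its density is written $\rho_t$. If both noise intensities are set to zero, then $|s|_M^2$ is constant along every system trajectory. The architecture is therefore synchronous in the spirit of [1].

**Lemma 5.1.** *Equation (4) has global solutions and preserves admissibility. With $\tilde K=K-L_{\bar V}$ and $\Gamma=S^{-1}$, it is equivalent to*
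$$
\begin{aligned}
\dot N&=-F_{qq}^\top N-NF_{qq}-\tfrac{\sigma^2}{4}N^2,\\
\dot K&=F_{uq}+F_{uu}K-KF_{qq}-\tfrac{\sigma^2}{4}\tilde KN,\\
\dot\Gamma&=F_{uu}\Gamma+\Gamma F_{uu}^\top+Q_a\otimes I_4+\tfrac{\sigma^2}{4}\tilde K\tilde K^\top.
\end{aligned}\tag{5}
$$

*Proof.* Note that $F_{qu}=0$. In the coordinates $(q,z)$, the matrix $M$ becomes $\operatorname{diag}(N,S)$ and $Zq$ becomes $(q,-\tilde Kq)$. The lower left block of $F$ becomes $F_{uq}+F_{uu}K-KF_{qq}-\dot K$. Comparing blocks in (4) gives (5).

The first equation is a Riccati equation without a source term, so it has a global positive semi-definite solution of constant rank. The other two equations are then linear, and $\Gamma$ stays positive definite. ∎

If $O$ denotes the skew matrix of right multiplication by $\Omega/2$, then
$$
F_{qq}=O+\tfrac{\sigma^2}{2}I_4,\qquad F_{uu}=J\otimes I_4+I_2\otimes O-\tfrac{\sigma^2}{2}I_8. \tag{6}
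$$

### 5.2 Design of Individual Correction Terms

A reading of form (2a), (2b) or (2c) defines a $4\times12$ matrix $C$ by, respectively,
$$
\begin{aligned}
Cs&=yq-qd-uc,\\
Cs&=dq-qy-uc,\\
Cs&=(y-\mathbf e_3^\top\bar p)\,\mathbf e_3q-\tfrac12(\tilde u_2-\mathbf e_3\tilde u_2\hat\gamma).
\end{aligned}
$$
Here $uc=c_1u_1+c_2u_2$. The vector $\hat\gamma$, with $|\hat\gamma|\le1$, is any estimate from earlier readings of the body-frame vertical $\gamma=R^\top\mathbf e_3$.

With $\nu,k$ from (3), put $Hq=(0,k_1q,k_2q)$. The correction is
$$
M^+=M+\frac{C^\top C}{r^2}+\Pi^\top\Big[\nu H^\top MH+\frac{\nu}{r^2}(I_4+CH)^\top(I_4+CH)-\lambda I_4\Big]\Pi. \tag{7}
$$
The scalar $\lambda$ makes the least eigenvalue of the Schur complement $N^+$ zero. It does not affect the density, and it makes $M^+$ admissible.

Define the cost function
$$
\mathcal L(t):=\mathbb E\,\mathrm{KL}(\pi_t\|\rho_t).
$$
If reading $j$ has form (2a) or (2b), let $b_j=0$, and let $\mathcal R_j$ be the expected divergence from the exact predictive density of $y$ to that of the filter. For a barometer reading, let $\mathcal R_j=0$ and
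$$
b_j=\frac1{8r^2}\,\mathbb E\big[(|p-\bar p|^2+P_{22})\,|\gamma-\hat\gamma|^2\big],
$$
evaluated just before the reading.

**Lemma 5.2.** *At reading $j$, one has $\mathcal L^++\mathcal R_j\le\mathcal L+b_j$.*

*Proof.* Condition on the earlier readings. For the proof only, introduce a virtual reading $y_0=V_0c+rn_0$ with independent standard Gaussian $n_0$. It has law $\mathcal N(0,\nu)$ and is independent of $y$.

Let $\delta$ be $y-Rd-Vc$, $d-Vc-Ry$ or $(y-\mathbf e_3^\top p)\mathbf e_3$ in the three cases. Then
$$
Cs+y_0q=(y_0-V_0c+\delta)q+\varepsilon, \tag{8}
$$
where $\varepsilon=0$ for (2a,b), and $\varepsilon=\frac12\mathbf e_3\tilde u_2(\hat\gamma-\gamma)$ for (2c). In the last case we used $\mathbf e_3q=q\gamma$, and the fact that $x\mapsto\frac12(x-\mathbf e_3x\mathbf e_3)$ projects $\mathbb H$ onto $\operatorname{span}(1,\mathbf e_3)$.

Let $l(y,y_0|s)$ be the true Gaussian likelihood. Define $\hat l$ with the same normalising constant and the exponent $-|Cs+y_0q|^2/2r^2$. Given $s$, the first term on the right of (8) is centred, and $\varepsilon$ does not depend on $(y,y_0)$. Hence
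$$
\int\hat l\,dy\,dy_0\le1,\qquad \mathbb E\log(l/\hat l)=\mathbb E|\varepsilon|^2/2r^2.
$$
Put $f=\int\pi l\,ds$ and $\hat f=\int\rho\hat l\,ds$. Expanding the logarithm gives
$$
\mathbb E\,\mathrm{KL}\Big(\frac{\pi l}{f}\Big\|\frac{\rho\hat l}{\hat f}\Big)=\mathrm{KL}(\pi\|\rho)+\frac{\mathbb E|\varepsilon|^2}{2r^2}-\int f\log\frac f{\hat f}. \tag{9}
$$
The last integral is nonnegative, because $\int\hat f\le1$. For (2a,b) we have $\hat l=l$, and marginalising $y_0$ shows that the integral is at least the divergence of the predictive densities of $y$.

It remains to remove $y_0$. Under $\pi l/f$, the virtual state has law $\mathcal N(y_0k,P^+)$. The volume-preserving substitution $s\mapsto s+y_0Hq$ therefore turns $\pi l/f$ into $\pi^+$, for every $y_0$. It turns $\rho\hat l/\hat f$ into the density of the quadratic form
$$
|s+y_0Hq|_M^2+r^{-2}|Cs+y_0(I_4+CH)q|^2.
$$
The average of this form over $y_0$ is (7), up to a multiple of $|q|^2$. The divergence from $\pi^+$ is convex in the quadratic form, being the sum of an affine function and a log-partition function. By Jensen's inequality, $\mathbb E\,\mathrm{KL}(\pi^+\|\rho^+)$ is at most the left side of (9). Averaging over the earlier readings completes the proof. ∎

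### 5.3 Propagation and Modularity

For $i=0,\dots,3$, split the field $D_i$ as $T_i+U_i$, where
$$
T_i:s\mapsto Z(q\mathbf e_i),\qquad U_i:s\mapsto\tilde s\,\mathbf e_i,\qquad \tilde s:=s-Zq=(0,\tilde u).
$$
In the coordinates $(q,\tilde u)$ these act on separate factors. So they commute, and for $i\ge1$ both are tangent to $\mathcal M$ and divergence-free. Define
$$
\mathcal I:=\sum_{i=1}^3\mathbb E_\pi(D_i\log\pi-T_i\ell)^2+\mathbb E_\pi(T_0\ell)^2,\qquad\text{where } T_i\ell=-s^\top MZ(q\mathbf e_i).
$$

**Lemma 5.3.** *Between readings, for almost every $t$,*
$$
\frac d{dt}\mathrm{KL}(\pi_t\|\rho_t)\le\frac{\sigma^2}{8}\Big(\sum_{i=0}^3\mathbb E_\pi|\tilde u\mathbf e_i|_S^2-\mathcal I\Big).
$$

*Proof.* Lemma A.1 justifies the differentiations and integrations by parts below. We have
$$
\frac d{dt}\mathrm{KL}=-\frac{\sigma^2}8\sum_{i=1}^3\mathbb E_\pi(D_i\log\pi)^2-\frac{\sigma_a^2}2\mathbb E_\pi|\nabla_{u_1}\log\pi|^2-\mathbb E_\pi(\mathcal G\ell+\partial_t\ell)+\mathbb E_\rho\,\partial_t\ell. \tag{10}
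$$
By (4) and $s=Zq+\tilde s$,
$$
\partial_t\ell=-(As)\cdot\nabla\ell+\frac{\sigma_a^2}2|\nabla_{u_1}\ell|^2+\frac{\sigma^2}8G,\qquad G=|Z^\top Ms|^2+4|Zq|_M^2-4|\tilde u|_S^2.
$$
For any of our divergence-free fields $X$ and any polynomial $\psi$, integration by parts gives
$$
-\mathbb E_\pi(X\log\pi)^2=-\mathbb E_\pi(X\log\pi-\psi)^2+\mathbb E_\pi(2X\psi+\psi^2). \tag{11}
$$

*Drift.* The terms in $A$ cancel under $\pi$. Their $\rho$-mean is zero because $As$ is divergence-free.

*Accelerometer.* Apply (11) with $\psi=X\ell$ to each coordinate field of $u_1$. Since $\Delta_{u_1}\ell$ is constant, the contribution to (10) is at most $\frac12\sigma_a^2(\Delta_{u_1}\ell+\mathbb E_\rho|\nabla_{u_1}\ell|^2)=0$.

*Gyroscope.* Apply (11) with $X=D_i$ and $\psi=T_i\ell$. Since $2D_iT_i-D_i^2=T_i^2-U_i^2$, the mixed derivatives cancel. The contribution to (10), divided by $\sigma^2/8$, is
$$
-\sum_{i=1}^3\mathbb E_\pi(D_i\log\pi-T_i\ell)^2+\mathbb E_\pi(Y-G)+\mathbb E_\rho G,\qquad Y=\sum_{i=1}^3\big[T_i^2\ell+(T_i\ell)^2-U_i^2\ell\big]. \tag{12}
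$$
Put $\zeta=\operatorname{tr}(Z^\top MZ)$. As the $q\mathbf e_i$ are orthonormal and $\mathbf e_i^2=-1$ for $i\ge1$,
$$
\begin{aligned}
\textstyle\sum_{1}^3(T_i\ell)^2&=|Z^\top Ms|^2-(T_0\ell)^2,\\
\textstyle\sum_1^3T_i^2\ell&=-\zeta+|Zq|_M^2+3s^\top MZq,\\
-\textstyle\sum_1^3U_i^2\ell&=\textstyle\sum_1^3|\tilde u\mathbf e_i|_S^2-3s^\top M\tilde s.
\end{aligned}
$$
Adding these, and using $s^\top M(Zq-\tilde s)=|Zq|_M^2-|\tilde u|_S^2$, gives
$$
Y-G=-\zeta-(T_0\ell)^2+\sum_{i=0}^3|\tilde u\mathbf e_i|_S^2. \tag{13}
$$

To find $\mathbb E_\rho G$, put $m=\tilde Kq$. Then
$$
\tilde u=z+m,\qquad s^\top M\tilde s=z^\top S\tilde u,\qquad T_0\ell=-|q|_N^2+z^\top Sm.
$$
Under $\rho$, the vector $z\sim\mathcal N(0,S^{-1})$ is independent of $q$. Hence
$$
\mathbb E_\rho\,s^\top M\tilde s=8,\qquad\mathbb E_\rho|\tilde u|_S^2=8+\mathbb E_\rho|m|_S^2,\qquad\mathbb E_\rho(T_0\ell)^2=\mathbb E_\rho|q|_N^4+\mathbb E_\rho|m|_S^2.
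$$
Also $\mathbb E_\rho[T_i^2\ell+(T_i\ell)^2]=\int T_i^2\rho=0$ for $i\ge1$, so $\mathbb E_\rho Y=\sum_1^3\mathbb E_\rho|\tilde u\mathbf e_i|_S^2-24$. Integrating (13) against $\rho$ now yields
$$
\mathbb E_\rho G-\zeta=\mathbb E_\rho(T_0\ell)^2-\mathbb E_\rho|\tilde u|_S^2-24=\mathbb E_\rho|q|_N^4-32.
$$
This is negative by Lemma A.2. Substituting it and (13) into (12) proves the claim. ∎

Choose a $2\times2$ matrix $\Lambda(0)$ with $\Lambda(0)\otimes I_4\succeq S(0)$, and let
$$
\dot\Lambda=-J^\top\Lambda-\Lambda J+\sigma^2\Lambda-\Lambda Q_a\Lambda,\qquad\Lambda^+=\Lambda+cc^\top/r^2.
$$
Apart from the term $\sigma^2\Lambda$, this is a sampled form of the Riccati equation satisfied by the auxiliary state in [1]. It is used only in the analysis. Define
$$
\chi(t):=\operatorname{tr}\big(\Lambda(\Sigma+P)\big).
$$
This compares the error of the reference with the error attainable when the attitude is known.

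**Theorem 5.4.** *Consider the model of Section 3 and the filter (3), (4), (7), with any reference and any admissible $M(0)$. For all $0\le t'\le t$,*
$$
\mathcal L(t)+\sum_{t'<t_j\le t}\mathcal R_j+\frac{\sigma^2}8\int_{t'}^t\mathbb E\,\mathcal I\ \le\ \mathcal L(t')+\frac{\sigma^2}2\int_{t'}^t\chi+\sum_{t'<t_j\le t}b_j. \tag{14}
$$

*Proof.* We claim that $S\preceq\Lambda\otimes I_4$ for all time. By (6), the matrix $\Lambda^{-1}\otimes I_4$ solves the third equation of (5) without its last, positive semi-definite, term. So the order is preserved between readings. At a reading, $S$ increases by $C_u^\top C_u/r^2\preceq(cc^\top/r^2)\otimes I_4$, where $C_u$ is the $u$-block of $C$. For the barometer this uses $|\hat\gamma|\le1$.

Right multiplication by a unit quaternion preserves $|\cdot|_{\Lambda\otimes I_4}$. Hence $\mathbb E\,\mathbb E_\pi|\tilde u\mathbf e_i|_S^2\le\chi$ for each $i$. Integrate Lemma 5.3, take expectations, and add Lemma 5.2 over the readings. ∎

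This proof remains valid on an interval where $\sigma_a$ is set to zero in both the system and the filter.

### 5.4 Choice of the Reference

A suitable reference is a linear Kalman filter for the $3\times5$ matrix $\mathsf X=(R\;\;v\;\;p)$, in the style of embedding observers [5]. Write $\bar{\mathsf X}=(\bar R\;\;\bar V)$, and between readings set
$$
\dot{\bar{\mathsf X}}=\bar{\mathsf X}\mathsf A+(0\;\;g\;\;0),\qquad \mathsf A=\begin{pmatrix}\Omega^\times-\sigma^2I_3&a&0\\0&0&1\\0&0&0\end{pmatrix},
$$
$$
\dot{\mathsf P}=\mathsf A^\top\mathsf P+\mathsf P\mathsf A+\operatorname{diag}(\tfrac23\sigma^2I_3,\ Q_a).
$$
At any chosen readings of form (2a), put $\mathsf c=(d,c)\in\mathbb R^5$ and $\mathsf k=\mathsf{Pc}/(r^2+\mathsf c^\top\mathsf{Pc})$, and set
$$
\bar{\mathsf X}^+=\bar{\mathsf X}+(y-\bar{\mathsf X}\mathsf c)\mathsf k^\top,\qquad\mathsf P^+=(I_5-\mathsf{kc}^\top)\mathsf P(I_5-\mathsf{kc}^\top)^\top+r^2\mathsf{kk}^\top.
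$$

**Lemma 5.5.** *If $\mathbb E(\mathsf X-\bar{\mathsf X})^\top(\mathsf X-\bar{\mathsf X})\preceq3\mathsf P$ initially, then this holds for all time. In particular, $\Sigma\preceq3\mathsf P_{VV}$.*

*Proof.* In Itô form, $\mathsf X$ has drift $\mathsf X\mathsf A+(0\;\;g\;\;0)$ and martingale increment $(\sigma R\,dB^\times\;\;\sigma_adW\;\;0)$. The Gram matrix of this increment is $\operatorname{diag}(2\sigma^2I_3,3Q_a)\,dt$, whatever the value of $R$. So one third of the error second moment obeys the same affine, order-preserving recursion as $\mathsf P$. ∎

## 6 Filter Analysis

For a nonnegative process $\xi$, write $\langle\xi\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,\xi$.

**Theorem 6.1.** *Consider the model of Section 3, with $\sigma\le1$ and $|a|\le\bar a$. Suppose that GNSS position $y_p=p+r_pn$ arrives at times $\tau,2\tau,\dots$, optionally together with GNSS velocity $y_v=v+r_vn$. Suppose that all other readings are attitude readings, of any rate and accuracy. Use the reference of Lemma 5.5, driven by GNSS alone, and any admissible $M(0)$. Then:*

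1. *For all $t\ge0$,*
$$
\mathbb E\,\mathrm{KL}(\pi_t\|\rho_t)+\sum_{t_j\le t}\mathcal R_j\le\mathrm{KL}(\pi_0\|\rho_0)+C_1\sigma^2t.
$$
*The first term on the right is zero for a matched prior.*

2. *If GNSS velocity is measured at every fix, then for every causal estimator $\check R(t)\in\mathbf{SO}(3)$,*
$$
\big\langle\mathrm{TV}(\pi,\rho)\big\rangle\le C_2\Big(\big\langle|R-\check R|^2\big\rangle^{1/4}+\sigma^{2/3}\Big).
$$

3. *Let $\dot R_\circ=R_\circ\Omega^\times$ with $R_\circ(0)=I_3$, and put $a_j=\int_{(j-1)\tau}^{j\tau}R_\circ a\,dt$. Suppose, in the setting of item 2, that the motion is persistently exciting: there are $n_0$ and $\delta_0>0$ with $\sum_{j=i+1}^{i+n_0}(a_j^\times)^\top a_j^\times\succeq\delta_0I_3$ for all $i\ge0$. Then*
$$
\big\langle\mathrm{TV}(\pi,\rho)\big\rangle\le C_3\,\sigma^{1/4}.
$$

*The constants depend only on $\bar a,\tau,\sigma_a,r_p,r_v,P(0)$ and $\mathsf P(0)$, except that $C_1$ also depends on $S(0)$, and $C_3$ on $n_0,\delta_0$.*

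*Proof.* We write $\lesssim$ for an inequality up to a constant with the stated dependence.

**Proof of item 1:** The matrix $\mathsf P$ is the Kalman covariance of a five-dimensional linear Gaussian system with drift matrix $\mathsf A^\top$. The first three components $\xi$ of that system satisfy $\frac d{dt}\mathbb E|\xi|^2=2\sigma^2(1-\mathbb E|\xi|^2)$, so they have bounded variance. The last two form a double integrator driven by $a^\top\xi$ and white noise. Linear extrapolation from the latest two position fixes estimates these with bounded mean-square error. The Kalman filter does at least as well, and the interval $[0,2\tau]$ is controlled by the initial value. Thus $\|\mathsf P\|\lesssim1$. The same argument gives $\|P\|\lesssim1$.

Define the Gramian
$$
\Xi_\sigma(x)=\sigma_a^2\int_0^xe^{-\sigma^2\theta}\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix}d\theta.
$$
Just before each fix, $\Lambda^{-1}\succeq\Xi_\sigma(\tau)\succeq\Xi_1(\tau)\succ0$. A fix increases $\Lambda$ by a bounded amount, and attitude readings do not change it. Between fixes it grows by at most a bounded factor. Hence $\|\Lambda\|\lesssim1$, and for $t\ge\tau$ the bound does not depend on $\Lambda(0)$.

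By Lemma 5.5 we get $\chi\lesssim1$. Item 1 now follows from (14).

**Proof of item 2:** Let $\mu$ and $\beta$ be the $q$-marginals of $\pi$ and $\rho$. Let
$$
\kappa=\mathbb E_\mu\,\mathrm{KL}\big(\pi(\cdot|q)\,\|\,\rho(\cdot|q)\big)=\mathrm{KL}(\pi\|\rho)-\mathrm{KL}(\mu\|\beta).
$$
Then
$$
\mathrm{TV}(\pi,\rho)\le\mathrm{TV}(\mu,\beta)+\min(1,\sqrt\kappa). \tag{15}
$$

*Step 1: the filter is not overconfident.* Since $\mathcal L(0)<\infty$, inequality (14) gives $\langle\mathcal I\rangle\lesssim1$. Moreover,
$$
|s|_M^2=-T_0\ell+s^\top M\tilde s\le|T_0\ell|+\tfrac12|s|_M^2+\tfrac12|\tilde u|_S^2.
$$
So $\mathcal E:=\mathbb E_\pi|s|_M^2\le2\sqrt{\mathcal I}+\mathbb E_\pi|\tilde u|_S^2$, and $\langle\mathcal E\rangle\lesssim1$.

*Step 2: the filter matrices stay bounded.* Attitude readings change only $N$. Between fixes, (5) and the reference dynamics give
$$
\dot{\tilde K}=F_{uu}\tilde K-\tilde K\big(F_{qq}+\tfrac{\sigma^2}4N\big)+E,\qquad Eq=\big(qa-(\bar Ra)q,\ 0\big).
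$$
By Lemma 5.5, $\mathbb E|E|^2\lesssim1$. The symmetric part of $F_{qq}+\frac{\sigma^2}4N$ is positive semi-definite, and $\dot S+F_{uu}^\top S+SF_{uu}\preceq0$. Together with (6), this gives
$$
\frac d{dt}|\tilde K|_S\le|E|_S,\qquad\frac d{dt}|\tilde K|\le|\tilde K|+|E|,\qquad\frac d{dt}\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma+4\sigma_a^2+|\tilde K|^2. \tag{16}
$$
At a fix, put $y=(y_v\;\;y_p)$ and $S_y=\operatorname{diag}(r_v^{-2},r_p^{-2})\otimes I_4$. Then (7) gives $S^+=S+S_y$ and
$$
\tilde K^+=(S+S_y)^{-1}\big(S\tilde K+S_yL_{y-\bar V}\big)+L_{\bar V-\bar V^+}.
$$
Since $\|S\|\lesssim1$, there is a fixed $\vartheta<1$ with $S(S+S_y)^{-1}S\preceq\vartheta^2S$. So $|\tilde K^+|_{S^+}$ is at most $\vartheta|\tilde K|_S$ plus a term of bounded second moment. With the first inequality of (16), it follows that $\mathbb E|\tilde K|_S^2\lesssim1$ for all large $t$.

Just after a fix, $S\succeq S_y$. The other two inequalities of (16) then give $\mathbb E\operatorname{tr}\Gamma\lesssim1$ for all large $t$.

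*Step 3: the attitude marginal.* The field $D_i$ differentiates in $q$ at fixed $(V_0,V)$. Hence $\mathbb E_\pi[D_i\log\pi\,|\,q]=D_i\log\mu$. Also $T_i\ell=D_i\log\beta+z^\top S\tilde K(q\mathbf e_i)$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathbb E_\mu|\nabla\log(\mu/\beta)|^2\le2\mathcal I+2\mathcal E\,|\tilde K|_S^2,\qquad\mathbb E_\mu|q|_N^2\le\mathcal E.
$$
Put $\Theta=1+\mathcal I+\mathcal E+|\tilde K|_S^2$, so that $\langle\Theta\rangle\lesssim1$. Lemma A.3 gives $\mathrm{TV}(\mu,\beta)^2\lesssim\Theta^3\,\mathbb E_\mu|R-\check R|^2$. Since $\mathrm{TV}\le(\mathrm{TV}^2)^{1/4}$, Hölder's inequality over time and data yields
$$
\langle\mathrm{TV}(\mu,\beta)\rangle\lesssim\langle|R-\check R|^2\rangle^{1/4}. \tag{17}
$$

*Step 4: velocity and position given attitude.* Fix $t=j\tau+x$, with $j$ large and $0<x<\tau$. Switch off the accelerometer noise on $(j\tau,t]$ in the system, the virtual axis and the filter. Mark the resulting quantities with a prime.

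Only attitude readings occur in this interval. So the data, the reference and $\mu$ are unchanged, and by (5) so are $N$ and $K$. Conditionally on $q$, the density $\pi_t$ is the convolution of $\pi'_t$ with $\mathcal N(0,\Xi_0(x)\otimes I_4)$. By (5) and (6), $\rho_t$ is the convolution of $\rho'_t$ with $\mathcal N(0,\Xi_\sigma(x)\otimes I_4)$.

Let $\omega\gtrsim x^3$ be the least eigenvalue of $\Xi_\sigma(x)$, and put $\alpha=\|\Gamma'\|/\omega$. Since $\Gamma'\preceq\Gamma$, Step 2 gives $\mathbb E\alpha\lesssim x^{-3}$. Carry out the convolutions in three stages.

- Convolving both densities with covariance $\omega I_8$ multiplies $\kappa'$ by at most $\alpha/(1+\alpha)$, by Lemma A.4.
- Convolving both with covariance $(\Xi_\sigma-\omega I_2)\otimes I_4$ cannot increase the divergence.
- Convolving the first alone with covariance $(\Xi_0-\Xi_\sigma)\otimes I_4$ increases its entropy. So the divergence grows by at most $\frac12\operatorname{tr}\big(S((\Xi_0-\Xi_\sigma)\otimes I_4)\big)\le\eta$, for a constant $\eta\lesssim\sigma^2$.

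Thus $\kappa\le\frac\alpha{1+\alpha}\kappa'+\eta$. This implies
$$
\kappa\le\eta+\alpha(\kappa'-\kappa+\eta),\qquad\kappa'-\kappa+\eta\ge0.
$$
The function $\chi'$ is also bounded on the interval. Applying (14) to the modified system on $[j\tau,t]$, and to the original system on $[t,(j+1)\tau]$, gives
$$
\mathbb E(\kappa'-\kappa+\eta)=\mathcal L'(t)-\mathcal L(t)+\eta\le h_j:=\mathcal L(j\tau)-\mathcal L((j+1)\tau)+\eta',
$$
for a constant $\eta'\lesssim\sigma^2$. By Cauchy–Schwarz,
$$
\mathbb E\min(1,\sqrt\kappa)\lesssim\sigma+\min(1,x^{-3/2}h_j^{1/2}).
$$
The integral of this over $x\in(0,\tau)$ is $\lesssim\sigma+h_j^{1/3}$.

The $h_j$ telescope and $\mathcal L\ge0$, so their long-run average is at most $\eta'$. Concavity of the cube root gives $\langle\min(1,\sqrt\kappa)\rangle\lesssim\sigma^{2/3}$. With (15) and (17), this proves item 2.

**Proof of item 3:** It suffices to exhibit an estimator with $\langle|R-\check R|^2\rangle\lesssim\sigma$. Put $\Psi=RR_\circ^\top$. The Itô form of (1) gives
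$$
\mathbb E|\Psi(t)-\Psi(t')|^2=6\big(1-e^{-\sigma^2|t-t'|}\big)\le6\sigma^2|t-t'|.
$$
Take $n=n_0\lceil1/\sigma\rceil$ and $t$ large. For the last $n$ increments of GNSS velocity, write
$$
w_j:=y_v(j\tau)-y_v((j-1)\tau)-g\tau=\Psi(t)a_j+\epsilon_j.
$$
Each $\epsilon_j$ is the sum of a drift term of root-mean-square size $\lesssim\sigma\sqrt n$ and a centred noise term of bounded variance. Noise terms with non-adjacent indices are independent. Hence $\mathbb E|\sum\epsilon_ja_j^\top|^2\lesssim n+\sigma^2n^3$.

Let $\check\Psi$ minimise $\sum|w_j-\check\Psi a_j|^2$ over $\mathbf{SO}(3)$, and put $\tilde\Psi=\check\Psi-\Psi(t)$. If $e$ is the unit axis of $\Psi(t)^\top\check\Psi$, then $|\tilde\Psi a_j|^2=\frac12|\tilde\Psi|^2|e\times a_j|^2$. Excitation and minimality give
$$
\frac{n\delta_0}{2n_0}|\tilde\Psi|^2\le\sum|\tilde\Psi a_j|^2\le2|\tilde\Psi|\,\Big|\sum\epsilon_ja_j^\top\Big|.
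$$
So $\check R=\check\Psi R_\circ(t)$ has mean-square error $\lesssim1/n+\sigma^2n\lesssim\sigma$. ∎

**Remark 6.2.** For any loss with values in $[0,1]$, the decision that is optimal under $\rho_t$ exceeds the Bayes risk by at most $2\,\mathbb E\,\mathrm{TV}\le\sqrt{2\mathcal L(t)}$. So no causal estimator, including any tuning of the observer in [1], improves on it by more than this. The coverage probability of any credible region of the filter is within $\sqrt{\mathcal L(t)/2}$ of its nominal value.

**Remark 6.3.** Without excitation, the horizon $1/\sigma^2$ is the best possible order for this family of densities. Take $a=\Omega=0$, GNSS only, and a matched prior with $|q|_N^2=q_1^2$. The data are then independent of the attitude. At $t=\theta/\sigma^2$, the true attitude marginal solves $\partial_\theta\mu=\frac18\Delta\mu$.

At $\theta=0$, the function $\partial_\theta\log\mu$ is a quadratic form minus $q_1^4/8$. So $\mu_\theta$ is not Bingham for some $\theta\in(0,1]$. By Lemma A.2, Bingham densities with unbounded $N$ concentrate on sets of vanishing volume. Hence $\mu_\theta$ is at a positive total variation distance from the whole family, and this distance does not depend on $\sigma$.

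## 7 Conclusion

For a bias-free INS with isotropic Gaussian noise, a Riccati equation of fixed size can follow the exact Bayesian posterior from complete ignorance of the attitude. With bounded specific force and periodic GNSS position, the divergence grows by at most a constant times the variance of the gyroscope's angle random walk. With GNSS velocity and persistent excitation, the long-run average error vanishes with the gyroscope noise, for every admissible initial Riccati matrix.

Sensor biases and anisotropic noise are not covered. The barometer enters Theorem 5.4 but not Theorem 6.1. The long-run results concern time averages, and their exponents are not claimed to be sharp. We have not tested the filter numerically.

## Appendix A: Lemmas and Proofs

**Lemma A.1.** *For fixed data, $\pi_t$ is positive and Schwartz, locally uniformly in $t$. Between readings, $\int\pi\log\pi$ is absolutely continuous, and its derivative is the sum of the first two terms on the right of (10).*

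*Proof.* In the coordinates $(q,\mathbf V)$, with $\mathbf V=V_0+V$, the stochastic flow over a time $x$ is
$$
(q,\mathbf V)\mapsto(q\varrho,\ \mathbf Ve^{xJ^\top}+q\xi q^*+\xi').
$$
Here $(\varrho,\xi,\xi')$ is independent of the state, $|\varrho|=1$, $\xi$ is bounded and $\xi'$ is Gaussian. This map preserves volume. So the propagated density is the expectation of the old density composed with the inverse map, and it is positive and Schwartz. Multiplication by the likelihoods of (2) preserves both properties.

Put $\Phi_\epsilon(x)=(x+\epsilon)\log(x+\epsilon)-\epsilon\log\epsilon$. The Fokker–Planck equation and integration by parts give
$$
\frac d{dt}\int\Phi_\epsilon(\pi)=-\int\frac{\frac{\sigma^2}8\sum_i(D_i\pi)^2+\frac{\sigma_a^2}2|\nabla_{u_1}\pi|^2}{\pi+\epsilon}.
$$
Integrate in time and let $\epsilon\downarrow0$. Monotone convergence applies on the right. Dominated convergence applies on the left, since $|\Phi_\epsilon(x)|\le x(1+|\log x|+\log(1+x))$ for $\epsilon\le1$. ∎

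**Lemma A.2.** *Every Bingham density $\beta$, with $N\succeq0$ singular, satisfies $\mathbb E_\beta|q|_N^4\le24$.*

*Proof.* Let $q_0$ be the coordinate along a kernel vector, and condition on the direction of the other three coordinates. Then $|q|_N^2=2x(1-q_0^2)$ for some $x\ge0$, and we may assume $x>0$. The variable $\theta=\frac12|q|_N^2$ has density proportional to $\theta^{1/2}(x-\theta)^{-1/2}e^{-\theta}$ on $(0,x)$.

We must show that $\mathbb E\theta^2\le6$. Expanding the exponential and evaluating the beta integrals gives
$$
\int_0^x(6-\theta^2)\,\theta^{1/2}(x-\theta)^{-1/2}e^{x-\theta}d\theta=\frac\pi2\sum_{j\ge0}\Big(6c_j-\frac{15}4c_{j-2}\Big)\frac{x^{j+1}}{(j+1)!},
$$
where $c_j=4^{-j}\binom{2j}j$ and $c_{-1}=c_{-2}=0$. The ratio $c_j/c_{j-2}$ increases with $j$ and equals $5/8$ at $j=3$. So all terms with $j\ge3$ are nonnegative, and the sum is at least $x$ times
$$
6+\frac{3x}2-\frac{x^2}4+\frac{x^4}{512}=\frac{3x}2-2+\frac{(x^2-64)^2}{512}.
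$$
The left expression is positive for $x\le6$, and the right one for $x\ge6$. ∎

**Lemma A.3.** *Let $\beta$ be Bingham, and let $\mu$ be a smooth positive even density on $\mathrm S^3$. For $\check R\in\mathbf{SO}(3)$, put*
$$
I=\mathbb E_\mu|\nabla\log(\mu/\beta)|^2,\qquad n=\mathbb E_\mu|q|_N^2,\qquad\epsilon^2=\tfrac18\mathbb E_\mu|R-\check R|^2.
$$
*Then $\mathrm{TV}(\mu,\beta)^2\le80\,\epsilon^2(1+n)(1+n+I)$.*

*Proof.* Let $\lambda$ be the second smallest eigenvalue of $N$, and let $\check q$ represent $\check R$. Then $\epsilon^2=\mathbb E_\mu[1-(q^\top\check q)^2]$. The span of the two lowest eigenvectors contains a unit vector $w\perp\check q$, and $|w|_N^2\le\lambda$.

The function $\psi=w^\top q$ satisfies $\mathbb E_\mu\psi^2\le\epsilon^2$, $|\nabla\psi|\le1$ and $\operatorname{div}(\psi\nabla\psi)=1-4\psi^2$. Integration by parts gives
$$
1-4\epsilon^2\le-\mathbb E_\mu\big[\psi\nabla\psi\cdot\nabla\log(\mu/\beta)\big]+\mathbb E_\mu\big[\psi\,w^\top Nq-\psi^2|q|_N^2\big]\le\epsilon\sqrt I+\epsilon\sqrt{\lambda n}.
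$$
If $4\epsilon^2+\epsilon\sqrt I>\frac12$, then $16\epsilon^2(1+I)>1$ and the claim is trivial. Otherwise $\lambda>0$ and $1/\lambda\le4\epsilon^2n$.

The set $\mathcal B=\{|q|_N^2\le\lambda/4\}$ consists of two antipodal caps, which are convex because they are cut out by an elliptic cone. For a unit tangent vector $e$ at $q$, one has $|e|_N^2+|q|_N^2\ge\lambda$. So on $\mathcal B$ the Hessian of $\frac12|q|_N^2$ in the direction $e$ is $|e|_N^2-|q|_N^2\ge\lambda/2$.

We use the weighted Lichnerowicz inequality [16]. On a compact connected manifold with convex boundary, if a probability density $e^{-\phi}$ satisfies $\mathrm{Ric}+\nabla^2\phi\ge\varkappa>0$, then $\operatorname{Var}f\le\varkappa^{-1}\mathbb E|\nabla f|^2$. Applying this to the even function $f=\sqrt{\mu/\beta}$ on one cap gives
$$
\mu(\mathcal B)-\frac1{\beta(\mathcal B)}\Big(\int_{\mathcal B}\sqrt{\mu\beta}\Big)^2\le\frac I{2\lambda}.
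$$
Markov's inequality and Lemma A.2 give $\mu(\mathcal B^c)\le4n/\lambda$ and $\beta(\mathcal B^c)\le20/\lambda$. Therefore
$$
\mathrm{TV}^2\le1-\mu(\mathcal B)\beta(\mathcal B)+\frac I{2\lambda}\le\frac{20+4n+I/2}\lambda\le80\,\epsilon^2n(1+n+I).\qquad∎
$$

**Lemma A.4.** *Let $f$ be a positive Schwartz density on $\mathbb R^8$, and let $\varphi$ be Gaussian with covariance $\Gamma$. Convolving both with $\mathcal N(0,\omega I_8)$ multiplies $\mathrm{KL}(f\|\varphi)$ by at most $\|\Gamma\|/(\|\Gamma\|+\omega)$.*

*Proof.* This is a standard consequence of the Gaussian logarithmic Sobolev inequality [17], which states that $\mathrm{KL}(f\|\varphi)\le\frac12\|\Gamma\|\,\mathbb E_f|\nabla\log(f/\varphi)|^2$. Let $f_x,\varphi_x$ be the convolutions with $\mathcal N(0,xI_8)$, and let $k(x)$ be their divergence. Both densities solve the heat equation, so
$$
k'(x)=-\tfrac12\mathbb E_{f_x}|\nabla\log(f_x/\varphi_x)|^2\le-\frac{k(x)}{\|\Gamma\|+x}.
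$$
Integrating from $0$ to $\omega$ completes the proof. ∎
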